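\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{When Observation Noise Hides the Fast Scales:\\ Homogenization in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion fitted to data from a fast/slow system is misspecified at short time scales, and observation noise obscures those same scales. This paper determines when the second effect removes the first. For a large class of systems with a scalar slow variable we find, with exact constants, the limiting total variation distance between the law of the full noisy sample and its law under the homogenized equation. Let $\eps$ be the scale separation, $\Delta t$ the sampling period and $\eta$ the noise level, and put $\delta=\eta\sqrt{\Delta t}$. The two laws merge if and only if $\eps\ll\delta$, $\eps\ll\delta^{3/4}$ or $\eps\ll\delta^{2/3}$, according to whether the fast fluctuations have skewness, kurtosis but no skewness, or neither. Below the threshold every statistical procedure designed for the homogenized model is valid on all the data, with no subsampling. Above it the homogenized model can be rejected with vanishing error. For diffusion in any two-scale periodic potential, observed $N$ times with a fixed noise level, the threshold is $\eps\asymp N^{-3/8}$.
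\end{abstract}

\section{Introduction}

Stochastic differential equations are often used as summaries of more complicated dynamics. The path of an ocean drifter, a molecular coordinate and an asset price all look diffusive over long intervals, and none of them follows the summarizing equation over very short ones. The measurements are also imperfect. A record taken at high frequency therefore departs from the fitted equation for two reasons, and each has its own literature.

The first concerns observation error. When an It\^o process is observed with additive noise, its volatility can still be estimated \cite{AMZ,ZMA}, and the optimal rate and variance are known \cite{GJ,Reiss}. This theory assumes that the hidden process is exactly an It\^o process.

The second concerns fast/slow systems, for which that assumption fails. Estimators built for the homogenized equation are then inconsistent unless the data are subsampled \cite{PS,PPS} or filtered \cite{AGPSZ,GZ}. Cotter and Pavliotis \cite{CP} analysed subsampled quadratic variation when measurement error is present as well. Each of these results treats a particular estimator.

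Sykulski, Olhede and Pavliotis \cite{SOP} observed that the two problems have the same source: the model does not describe the data at every scale. They introduced the \emph{multiscale ratio}, the fraction of the energy at each frequency that belongs to the signal, and showed that in the time domain it is a Laplace window. They left the combined effect of noise and multiscale structure as a problem for further study. We settle the basic question about that combination. \emph{When is the homogenized equation, with noise added, a correct model for the data at all scales at once?}

Three kinds of earlier result come closest.
\begin{itemize}
\item In nonlinear filtering, the filter and the likelihood of a multiscale system are known to converge to their averaged versions \cite{KLS,INPY,PapSp,BNP}. There the noise intensity is fixed, so the data never resolve the path.
\item A coupling of the two paths with error of order $\eps$, as in \cite{KMT} up to a logarithm, makes the noisy samples indistinguishable when $\eps\ll\delta$. It gives no converse, and we shall see that it often gives the wrong exponent.
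\item Carpentier, Duval and Mariucci \cite{CDM} compared independent, noiseless increments of a L\'evy process with Gaussian ones. They bounded the total variation distance from above and below, up to constants, using third and fourth moments. Our first two exponents are those their bounds would suggest if noise acted like subsampling at period $\delta$. However, noisy observations are dependent, and noise does more than subsampling: a subsampled lattice walk remains singular to Brownian motion.
\end{itemize}

We consider observations
\begin{equation}\label{e:obs}
Y_j=X_{j\Delta t}+\eta\,\xi_j,\qquad X_t=\varphi(U_t),\qquad j=1,\dots,N,
\end{equation}
where the $\xi_j$ are independent standard Gaussian variables, independent of $U$. In the multiscale model $U$ starts at $u_0$ and solves one of
\begin{align}
dU_t&=\mu(U_t)\,dt+d\big(\eps A_{t/\eps^2}\big),\tag{I}\\
dU_t&=F(U_t)\,dt-\eps^{-1}V'(U_t/\eps)\,dt+dB_t.\tag{II}
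\end{align}
In (I) the forcing $A$ is a mixing process with stationary increments. Model (II), with $V$ periodic and $B$ a Brownian motion, is the two-scale potential of \cite{PS}. In the homogenized model
\begin{equation}\label{e:hom}
dU_t=\mu(U_t)\,dt+\sigma\,dW_t,\qquad U_0=u_0,
\end{equation}
so that $X$ is an It\^o process with stochastic volatility $\sigma\varphi'(U_t)$. We write $P_N$ and $Q_N$ for the laws of $(Y_1,\dots,Y_N)$ in the multiscale and homogenized models.

Our main result is an asymptotic formula for $\|P_N-Q_N\|_{\TV}$. Roughly speaking, one weights each polyspectrum of the fast forcing by the multiscale ratio in every argument, and the sum of the resulting squared norms is the variance of the log-likelihood ratio. Evaluating this sum gives three sharp thresholds. With $\eta$ fixed they are $\eps\asymp N^{-1/2}$, $N^{-3/8}$ and $N^{-1/3}$. The last two allow $\Delta t\ll\eps^2$. Thus the homogenized model can be correct for the whole sample even when the sampling is much faster than the fast dynamics.

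Section~\ref{s:main} states the assumptions and Theorems~\ref{t:main} and~\ref{t:lecam}. Section~\ref{s:ex} works out examples, and Section~\ref{s:concl} concludes. The proofs are in the appendices.

\section{Comparison of the Two Models}\label{s:main}

\subsection{Multiscale Modelling}

We take $\mu$ and $F$ Lipschitz, and $V$ smooth and $1$-periodic. The map $\varphi$ is $C^3$, with $\varphi'$ between two positive constants and $\varphi'',\varphi'''$ bounded. By the Lamperti transform, $X$ can then be any uniformly elliptic scalar diffusion with $C_b^2$ coefficients in the homogenized model.

\begin{assumption}\label{a:A}
The process $(A_t)_{t\in\mathbb R}$ is centred and c\`adl\`ag, with stationary increments and $A_0=0$. All moments of $\sup_{0\le t\le1}|A_t|$ are finite. The $\beta$-mixing coefficient between the increments on $(-\infty,0]$ and those on $[t,\infty)$ is at most $Ce^{-ct}$. Finally $\sigma^2=\lim_{t\to\infty}\var(A_t)/t>0$.
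\end{assumption}

Neither a Markov property nor a density is required. We shall use the decomposition
\begin{equation}\label{e:dec}
A_t=\int_0^t v_s\,ds+\zeta_t-\zeta_0,\qquad v_t=A_t-A_{t-1},\qquad \zeta_t=\int_0^1(A_t-A_{t-s})\,ds .
\end{equation}
The pair $(v,\zeta)$ is stationary. By the covariance inequality for mixing variables, its joint cumulants of any fixed order decay exponentially in the diameter of their time arguments. It follows that $\|A_t\|_q\le C_q(1+|t|^{1/2})$, that the limits
\[
\kappa_m=\lim_{t\to\infty}t^{-1}\,\mathrm{cum}_m(A_t)
\]
exist, and that
\begin{equation}\label{e:r}
\var(A_t)=\sigma^2|t|+2r(0)-2r(t)
\end{equation}
for a unique even, continuous, exponentially decaying function $r$.

In model (II), $A$ denotes the displacement of the diffusion with drift $-V'$ and noise $B$, taken stationary modulo one. This diffusion is uniformly ergodic on the circle, so Assumption~\ref{a:A} holds. Put
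\[
J_\pm(x)=\int_0^xe^{\pm2V}\Big/\int_0^1e^{\pm2V}.
\]
The function $J_+$ turns the diffusion into a martingale, and $J_+(x)-x$ is periodic. Hence
\begin{equation}\label{e:II}
\sigma^2=\Big(\int_0^1e^{2V}\int_0^1e^{-2V}\Big)^{-1},\qquad \cov(A_t,B_{t'})=\sigma^2\min(t,t')+O(1),
\end{equation}
and the homogenized drift is $\mu=\sigma^2F$. Gronwall's inequality, applied to $\eps J_+(U/\eps)$ in model (II), gives in both models, on bounded time intervals,
\begin{equation}\label{e:mom}
\|U_t\|_q\le C_q,\qquad \|U_t-U_{t'}\|_q\le C_q\big(|t-t'|^{1/2}+\eps\big).
\end{equation}

\begin{assumption}\label{a:N}
As $N\to\infty$ we have $\eps\to0$ and $N\Delta t\to T\in(0,\infty)$. The noise level $\eta$ is bounded and $\eta^4/\Delta t\to\infty$.
\end{assumption}

Throughout we write
\[
\delta=\eta\sqrt{\Delta t},\qquad \rho=\eps/\sqrt\delta,\qquad \tau=\Delta t/\eps^2 .
\]
The quantity $\delta$ is the shortest time over which the motion of $X$ stands out from the averaged noise.

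\begin{definition}{(Information Rate)}
\begin{equation}\label{e:lambda}
\lambda(\delta)=\frac{\kappa_3^2}{72\,\sigma^4}\,\frac{\eps^2}{\delta^2}
+\frac{\kappa_4^2}{768\,\sigma^5}\,\frac{\eps^4}{\delta^3}
+\Big(\frac{\kappa_5^2}{9600\,\sigma^6}+\frac12\int_{\mathbb R}r(t)^2dt\Big)\frac{\eps^6}{\delta^4}.
\end{equation}
\end{definition}

\subsection{Fourier Domain Properties}

Over a short interval the drift is small and $\varphi$ is nearly linear, with some slope $g$. After division by $\eta$ the data then resemble
\[
y^\circ_j=g\eps A_{j\tau}/\eta+\xi_j,\qquad j\in\mathbb Z .
\]
The multiscale ratio of \cite{SOP} for the corresponding homogenized model is
\[
L(\omega)=\frac{g^2\sigma^2\Delta t}{g^2\sigma^2\Delta t+\eta^2|2\sin(\omega/2)|^2}
=\frac{\cosh\alpha-1}{\cosh\alpha-\cos\omega},\qquad 2\cosh\alpha=2+\frac{g^2\sigma^2\Delta t}{\eta^2}.
\]
If $A$ were a Brownian motion, the sequence
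\[
I^\circ_j=\sum_{k\le j}e^{-\alpha(j-k+1/2)}(y^\circ_k-y^\circ_{k-1})
\]
would be standard Gaussian white noise. Let $k_m(j_1,\dots,j_m)$ be its joint cumulants, with the identity subtracted when $m=2$. Let $f_m$ be the Fourier series of the $m$th cumulant function of the increments $A_{j\tau}-A_{(j-1)\tau}$, with $\sigma^2\tau$ subtracted when $m=2$. Parseval's identity gives
\begin{equation}\label{e:lm}
\lambda_m:=\frac1{m!\,\Delta t}\sum_{j_2,\dots,j_m}k_m(0,j_2,\dots,j_m)^2
=\frac{1}{m!\,\Delta t\,(\sigma^2\tau)^m}\int|f_m(\omega)|^2\prod_{i=1}^mL(\omega_i)\,d\omega .
\end{equation}
Here $d\omega$ is the uniform probability measure on $\{\omega\in[-\pi,\pi]^m:\sum\omega_i=0 \bmod 2\pi\}$.

\begin{lemma}{(Weighted Polyspectra)}\label{l:spec}
Suppose that $\eps=O(\delta^{2/3})$ and $\lambda(\delta)=O(1)$. For each fixed $M\ge5$, uniformly for $g$ in compact subsets of $(0,\infty)$,
\[
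\sum_{m=2}^M\lambda_m=\lambda(\delta/g)+o(1).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:spec}.
\end{IEEEproof}

The ordinary spectrum contributes only the term containing $r$ in \eqref{e:lambda}. If $\kappa_3$ or $\kappa_4$ is nonzero, the higher-order spectra reveal the fast scales long before the ordinary spectrum does.

\subsection{The Distance Between the Models}

Let $\Phi$ be the standard normal distribution function, and let $\|P-Q\|_{\TV}=\sup_E|P(E)-Q(E)|$.

\begin{theorem}{(Homogenization in Total Variation)}\label{t:main}
Consider model (I) or (II) under Assumptions~\ref{a:A} and~\ref{a:N}, and suppose that at least one of $\kappa_3,\kappa_4,\kappa_5,r$ is not zero. With $U$ the solution of \eqref{e:hom}, put
\[
\Lambda=\int_0^T\lambda\big(\delta/\varphi'(U_t)\big)\,dt .
\]
Then
\begin{equation}\label{e:main}
\|P_N-Q_N\|_{\TV}=\E\Big\{2\Phi\big(\tfrac12\sqrt\Lambda\big)-1\Big\}+o(1).
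\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

No relation between $\eps$ and $\delta$ is assumed. Since $\Lambda$ lies between two constant multiples of $\lambda(\delta)$, we obtain the following.

\begin{corollary}{(The Three Thresholds)}\label{c:thr}
In the setting of Theorem~\ref{t:main}, let
\[
\eps_*=\begin{cases}\delta&\text{if }\kappa_3\ne0,\\ \delta^{3/4}&\text{if }\kappa_3=0,\ \kappa_4\ne0,\\ \delta^{2/3}&\text{if }\kappa_3=\kappa_4=0.\end{cases}
\]
Then $\|P_N-Q_N\|_{\TV}\to0$ if and only if $\eps/\eps_*\to0$, and $\|P_N-Q_N\|_{\TV}\to1$ if and only if $\eps/\eps_*\to\infty$.
\end{corollary}

For inference the approximation must be uniform in the unknown parameters. Call a family of models \emph{uniform} if the following bounds hold with common constants: those in Assumption~\ref{a:A}, including a lower bound on $\sigma$; those on the derivatives of $\varphi$; and bounds on $|u_0|$, $|\mu(0)|$ and the Lipschitz constant of $\mu$. In model (II) we also ask that $V$ stay bounded in $C^2$. The family may be infinite-dimensional.

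\begin{theorem}{(Equivalence of the Experiments)}\label{t:lecam}
Take a uniform family, under Assumption~\ref{a:N}. Suppose that one of the following holds:
\begin{enumerate}
\item $\eps=o(\delta)$;
\item $\kappa_3=0$ throughout the family and $\eps=o(\delta^{3/4})$;
\item $\kappa_3=\kappa_4=0$ throughout the family and $\eps=o(\delta^{2/3})$.
\end{enumerate}
Then $\|P_N-Q_N\|_{\TV}\to0$ uniformly over the family. In particular, the multiscale and homogenized experiments are asymptotically equivalent in the sense of Le Cam.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

The equivalence involves no transformation of the data. Every estimator, test and confidence set has the same asymptotic distribution in both models, and lower bounds for bounded losses transfer too. For example, take $\varphi(u)=u$, $\mu=0$, $T=1$, a fixed $\eta$, and a family indexed by $\sigma^2$. In the homogenized model the Gaussian maximum likelihood estimator of $\sigma^2$ is efficient, with rate $N^{1/4}$ and asymptotic variance $8\eta\sigma^3$ \cite{GJ}. Below the threshold the same is true of multiscale data, and knowledge of the fast dynamics cannot improve on it.

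\subsection{Time Domain Understanding of the Result}

The Fourier coefficients of $L$ form the Laplace window $\ell_k=\tanh(\alpha/2)e^{-\alpha|k|}$. For $m\ge3$ the leading part of \eqref{e:lm} is
\begin{equation}\label{e:lead}
\frac{\kappa_m^2\,\tau^{2-m}}{m!\,\Delta t\,\sigma^{2m}}\sum_k\ell_k^m
\;\sim\;\frac{\kappa_m^2\,\eps^{2m-4}}{m\cdot m!\;2^{m-1}\sigma^{m+1}(\delta/g)^{m-1}} .
\end{equation}
Thus the data see the forcing through a window of width about $\delta$, which contains $\rho^{-2}$ fast time units. The standardized $m$th cumulant of such an average is of order $\rho^{m-2}$, and there are about $1/\delta$ windows.

The difficulty is to show that nothing else can be seen. The likelihood is an integral over a hidden path whose increments may be singular to those of every diffusion. We proceed in three steps.
\begin{enumerate}
\item We prove an Edgeworth expansion in total variation whose error depends on the trace of the signal covariance and not on the dimension (Appendix~\ref{ap:edge}).
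\item We apply it to three consecutive blocks of data, after revealing the entire hidden past. The conditional law of the third block turns out to be almost independent of what was revealed (Appendix~\ref{ap:block}). No stability theory for the nonlinear filter is needed.
\item We multiply the conditional laws together (Appendix~\ref{ap:main}).
\end{enumerate}
Conditioning on a remote hidden state goes back to Birch \cite{Birch}. Expanding a small-noise filter about a linear one is in the spirit of Picard \cite{Picard}.

\section{Examples}\label{s:ex}

\subsection{The Heston Model with Fast Mean Reversion}

Let $dA=\sqrt\nu\,dB$, where $\nu$ is the stationary solution of $d\nu=k(\bar\nu-\nu)dt+\varsigma\sqrt\nu\,dB'$ and the two Brownian motions have correlation $\varrho$. Model (I) is then a fast mean-reverting volatility model as in \cite{FPS}. Since $A$ is a martingale, $\sigma^2=\bar\nu$ and $r=0$, so its spectrum is exactly Brownian.

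We have $\E A_t^3=3\cov(A_t,\int_0^t\nu)$ and $k\int_0^t(\nu-\bar\nu)=\varsigma\int_0^t\sqrt\nu\,dB'+\nu_0-\nu_t$. Hence $\kappa_3=3\varrho\varsigma\bar\nu/k$. If $\varrho=0$, then $A_t$ is conditionally Gaussian and $\kappa_4=3\varsigma^2\bar\nu/k^2$. The threshold is therefore $\delta$ with leverage and $\delta^{3/4}$ without it.

\subsection{Random Walk and Ornstein--Uhlenbeck Process}

Observe a continuous-time simple random walk of unit rate at times $1,\dots,N$, with Gaussian errors of standard deviation $uN^{1/3}$. After rescaling, $\eps^2=\Delta t=1/N$ and $\eta=uN^{-1/6}$, while $\sigma=\kappa_4=1$ and $\kappa_3=0$. The distance from noisy Brownian motion tends to
\[
2\Phi\Big(\frac1{2\sqrt{768\,u^3}}\Big)-1 .
\]
A direct argument by strong approximation would require errors larger than $N^{1/2}$.

Next let $A$ be the integral of a stationary Ornstein--Uhlenbeck velocity with covariance $\frac12\sigma^2e^{-|t|}$. All cumulants beyond the second vanish and $r(t)=-\frac12\sigma^2e^{-|t|}$. Thus $\lambda(\delta)=\sigma^4\eps^6/(8\delta^4)$, and the threshold is $\delta^{2/3}$.

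\subsection{The Two-Scale Potential}

The fourth cumulant of diffusion in a periodic potential was studied in \cite{DO}. We give a short calculation in the form we need.

\begin{corollary}{(Periodic Potentials)}
In model (II) with any nonconstant $V$, we have $\kappa_3=0$ and $\kappa_4>0$. The threshold is $\delta^{3/4}$, which is of order $N^{-3/8}$ for fixed $\eta$.
\end{corollary}
\begin{IEEEproof}
The function $\Gamma(u)=\lim t^{-1}\log\E e^{uA_t}$ is a simple principal eigenvalue on the circle. It is analytic near zero, as is its eigenfunction, and $\Gamma^{(m)}(0)=\kappa_m$. In the coordinate $x'=J_+(x)$ the eigenvalue equation is $f''=2\Gamma\sigma^{-2}wf$. Here $w=\sigma^2/(J_+')^2$ has mean one in $x'$, and $f$ is $e^{ux'}$ times a positive periodic function.

The periodic function $\chi=f'/f$ has mean $u$ and satisfies $\chi'+\chi^2=2\Gamma\sigma^{-2}w$. Expanding gives $\chi=u+u^2\chi_2+O(u^3)$, where $\chi_2$ has mean zero and $\chi_2'=w-1$. Averaging the equation over a period gives
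\[
2\Gamma(u)/\sigma^2=u^2+u^4\int_0^1\chi_2^2+O(u^5).
\]
So $\kappa_3=0$ and $\kappa_4=12\sigma^2\int_0^1\chi_2^2$. This vanishes only if $w=1$, that is, only if $V$ is constant.
\end{IEEEproof}

\section{Conclusions}\label{s:concl}

Observation noise can turn the weak convergence supplied by homogenization into convergence in total variation, even though the data resolve the path ever more finely. We have found how much noise is needed and the exact profile of the transition. Below the threshold, the theory of noisy It\^o processes applies unchanged to multiscale data. Above it, particular estimators may still work, but the homogenized model is detectably wrong.

Several cases are not covered here.
\begin{itemize}
\item Slow variables in several dimensions, some of them unobserved. Slowly varying latent volatility is an example.
\item Correlated or non-Gaussian observation errors.
\item Forcing with $\kappa_3=\kappa_4=\kappa_5=0$ and $r=0$, for which Theorem~\ref{t:lecam} gives only a sufficient condition.
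\end{itemize}

\appendices

\section{Proof of Lemma \ref{l:spec}}\label{ap:spec}

We have $\alpha\sim g\sigma\Delta t/\delta\asymp\tau\rho^2$ and $\alpha\to0$. Also $L(\omega)\le C\alpha^2/\omega^2$ and $\int L\le C\alpha$. By hypothesis $\rho^6/\delta=\eps^6/\delta^4$ is bounded.

\emph{The case $m=2$.} By \eqref{e:r}, $f_2=|1-e^{i\omega}|^2\hat r$, where $\hat r(\omega)=\sum_kr(k\tau)e^{-ik\omega}$. Hence
\[
\lambda_2=\frac{\eps^6}{2(\delta/g)^4}\;\tau\!\int(1-L)^2|\hat r|^2\,d\omega .
\]
If $\tau\to0$, then $\tau\int|\hat r|^2=\tau\sum_k r(k\tau)^2\to\int r^2$, while $\tau\int L|\hat r|^2\le C\alpha/\tau\to0$. If $\tau$ is bounded below, both $\lambda_2$ and $\eps^6/\delta^4$ are at most $C\tau\eps^6/\delta^4=C\tau^{-2}\Delta t/\eta^4\to0$. Arguing along subsequences, we obtain the term containing $r$ in \eqref{e:lambda}. The same estimates give $\lambda_2\le C\eps^6/\delta^4+o(1)$ over a uniform family.

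\emph{The case $m\ge3$.} Replacing $f_m$ by $f_m(0)=\tau\kappa_m$ in \eqref{e:lm} gives \eqref{e:lead}. These are the remaining terms of \eqref{e:lambda} for $m=3,4,5$, and they tend to zero for $m\ge6$. By the triangle inequality in $L^2$, it is enough to prove that
\begin{equation}\label{e:err}
\frac1{\Delta t\,\tau^m}\int|f_m-f_m(0)|^2\prod_i L(\omega_i)\,d\omega\le C\rho^{2m}(\rho^2+\alpha)/\delta ,
\end{equation}
since the right side tends to zero.

Put $|\omega|=\max_i|\omega_i|$. The second largest $|\omega_i|$ is at least $|\omega|/m$. Using $L\le C\alpha^2/\omega^2$ on the two largest frequencies and integrating the others gives
\begin{equation}\label{e:two}
\int_{|\omega|\le u}|\omega|^4\prod L\le Cu\,\alpha^{m+2},\qquad \int_{|\omega|>u}\prod L\le Cu^{-3}\alpha^{m+2}.
\end{equation}
The gradient of $f_m$ at zero vanishes, because it is a permutation-invariant linear form on the hyperplane $\sum\omega_i=0$.

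Suppose $\tau>1$. By \eqref{e:dec}, the cumulant of increments whose indices have diameter $d\ge1$ is $O(e^{-c\tau(d-1)})$. So $f_m$ has bounded second derivatives and $|f_m-f_m(0)|\le C|\omega|^2$. By \eqref{e:two}, the left side of \eqref{e:err} is at most $C\rho^{2m}\alpha/\delta$.

Suppose $\tau\le1$. Write each increment as $\tau\bar v_j+\zeta_{j\tau}-\zeta_{(j-1)\tau}$, where $\bar v_j$ is an average of $v$. Multilinearity gives
\begin{equation}\label{e:S}
f_m(\omega)=\tau^m\sum_{S\subset\{1,\dots,m\}}\hat c_S(\omega)\prod_{l\in S}\frac{1-e^{-i\omega_l}}{\tau},
\end{equation}
where $\hat c_S$ is the Fourier series of a cumulant function with $|c_S(j)|\le Ce^{-c\tau\,\mathrm{diam}(j)}$. On $|\omega|\le\tau$ this yields $|f_m-f_m(0)|\le C|\omega|^2/\tau$. By \eqref{e:two}, that region contributes at most $C\rho^{2m+2}/\delta$ to \eqref{e:err}. So does the constant $f_m(0)$ on $|\omega|>\tau$.

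It remains to bound each term of \eqref{e:S} on $|\omega|>\tau$. Split this region according to which frequencies exceed $\tau/m$ in modulus. There are $k\ge2$ such high frequencies, and each satisfies $L(\omega_l)(1+|\omega_l|/\tau)^2\le C\rho^4$. Fix at zero the time index belonging to one of them. For fixed low frequencies, Parseval's identity bounds the integral of $|\hat c_S|^2$ over the other $k-1$ high frequencies by $C\tau^{-(k-1)-2(m-k)}$. Each low frequency then contributes $C\alpha$. The total is at most
\[
C\,\Delta t^{-1}\tau^{m}\rho^{4k}\alpha^{m-k}\tau^{1+k-2m}\le C\rho^{2m+2k-2}/\delta\le C\rho^{2m+2}/\delta .
\]
This proves \eqref{e:err}, with constants that are common to a uniform family.

\section{An Edgeworth Expansion in Total Variation}\label{ap:edge}

We use three standard facts about Gaussian polynomials \cite{Janson}.
\begin{itemize}
\item A Wick polynomial $\sum_j f(j){:}I_{j_1}\cdots I_{j_d}{:}$ in independent standard Gaussian variables has $L^2$ norm at most $\sqrt{d!}\,\|f\|$, with equality for symmetric $f$. Norms of tensors are Hilbert--Schmidt norms.
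\item A polynomial of degree $d$ satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$ (hypercontractivity).
\item The normalized Hermite polynomials satisfy $\sum_ku^kh_k(x)^2=(1-u^2)^{-1/2}e^{ux^2/(1+u)}$ for $0\le u<1$ (Mehler's formula).
\end{itemize}

Let $x$ be a bounded random vector of any dimension, $\xi$ an independent standard Gaussian vector, and $\Sigma$ a covariance matrix. Put $y=x+\xi$ and $\gamma=N(0,\mathrm{Id}+\Sigma)$. Let $I=\mathcal Wy$ be linear coordinates that are standard under $\gamma$. The excess cumulants of $I$ are
\[
\tilde k_m=\mathcal W^{\otimes m}\big(\mathrm{cum}_m(x)-1_{m=2}\Sigma\big),
\]
and $\mathcal W$ is a contraction. Let $\Pi_d$ be the part of degree $d$ in the formal series $\exp\big(\sum_{m\ge1}\langle\tilde k_m,I^{\otimes m}\rangle/m!\big)$, with every monomial replaced by its Wick product. The generating function of the Hermite polynomials shows that $\E f(y)=\int f\,\Pi_d\,d\gamma$ for every $f$ in the $d$th chaos of $\gamma$.

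\begin{lemma}{(Dimension-Free Expansion)}\label{l:edge}
Let $K\ge\max(1,\mathrm{tr}\,\Sigma)$, let $D>M$ be integers, and let $6\vartheta D\le1$. Suppose that $\|\mathrm{cum}_m(x)-1_{m=2}\Sigma\|\le\vartheta^m$ for $1\le m\le2D$. Then the density $p$ of $y$ with respect to $\gamma$ satisfies
\[
\Big\|p-\sum_{d\le M}\Pi_d\Big\|_{L^1(\gamma)}\le C_M\vartheta^{M+1}+e^{2K-D/(6K)}+5\,P(\|x\|^2>K)^{1/2}.
\]
\end{lemma}
\begin{IEEEproof}
There are at most $2^d$ compositions of $d$, so $\|\Pi_d\|_2\le(2\vartheta\sqrt d)^d$ for $d\le2D$. The terms with $M<d\le D$ therefore contribute at most $C_M\vartheta^{M+1}$.

Let $|f|\le1$, and let $f_D$ be its projection in $L^2(\gamma)$ on polynomials of degree at most $D$. Then
\[
\int f\Big(p-\sum_{d\le D}\Pi_d\Big)d\gamma=\E\,(f-f_D)(y).
\]
We split this expectation according to whether $\|x\|^2>K$. H\"older's inequality and hypercontractivity give
\[
\E f_D(y)^2=\sum_{d\le2D}\int f_D^2\,\Pi_d\,d\gamma\le\|f_D\|_{2+2/D}^2\sum_{d\le2D}\|\Pi_d\|_{D+1}\le e^2\sum_{d\ge0}(3\vartheta D)^d<16 .
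\]
So the event $\|x\|^2>K$ contributes at most $5P(\|x\|^2>K)^{1/2}$.

For the complementary event, diagonalize $\Sigma$, with eigenvalues $s_i$. By continuity we may take them positive. For fixed $x_i$,
\[
\E\,h_k\Big(\frac{x_i+\xi_i}{\sqrt{1+s_i}}\Big)=\Big(\frac{s_i}{1+s_i}\Big)^{k/2}h_k\Big(\frac{x_i}{\sqrt{s_i}}\Big).
\]
Let $h_{\mathbf k}$ be the product Hermite basis of $L^2(\gamma)$. Put $t=1+1/(2K)$ and $u_i=ts_i/(1+s_i)$. Then $(1-u_i)^{-1}=(1+s_i)/(1-s_i/(2K))\le e^{2s_i}$, and Mehler's formula gives
\[
\sum_{\mathbf k}t^{|\mathbf k|}\big(\E\{h_{\mathbf k}(y)\mid x\}\big)^2\le\prod_i(1-u_i)^{-1/2}e^{tx_i^2}\le e^{K+2\|x\|^2}.
\]
By the Cauchy--Schwarz inequality, $|\E\{(f-f_D)(y)\mid x\}|\le t^{-D/2}e^{K/2+\|x\|^2}$. Since $\log t\ge1/(3K)$, the lemma follows.
\end{IEEEproof}

\subsection{Windows}

Until Appendix~\ref{ap:main} says otherwise, assume $\eps=O(\delta^{2/3})$ and $\lambda(\delta)=O(1)$. Then $\rho\le\delta^{1/7}$ for large $N$. Both $N$ and $1/\eta$ are bounded by powers of $1/\delta$.

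We write $a\lesssim b$ if $a\le\delta^{-o(1)}b$, and call a quantity \emph{negligible} if it is $O(\delta^q)$ for every $q$. The constant $c>0$ may change from line to line. All bounds are uniform over windows and over a uniform family.

Group the observations into blocks of $n=\lceil\delta\log^2\delta/\Delta t\rceil$ values, each of duration $h=n\Delta t$. For $b\ge3$, the $b$th \emph{window} consists of blocks $b-2,b-1,b$ and starts at time $s=(b-3)h$. Let $\F_s$ be generated by the driving process and the errors up to time $s$. Let $\hat u$ be $\varphi^{-1}$ of the mean of $Y$ over block $b-3$, with $\hat u=u_0$ if $b=3$. Put
\[
g=\varphi'(\hat u),\qquad z=U_s-\hat u .
\]
Thus $\hat u$ and $g$ are observed, whereas $z$ is hidden. By \eqref{e:mom}, $\|z\|_q\lesssim\sqrt\delta$ for every $q$.

We next define a process $a$ and its law $P^*$. In model (I), $a_t=\eps(A_{(s+t)/\eps^2}-A_{s/\eps^2})$, and $P^*$ is the conditional law given $\F_s$. In model (II), $a_t=U_{s+t}-U_s$, and $P^*$ is the conditional law given $\F_s$ when $F$ is set to zero after time $s$. The \emph{stationary law} of $a$ is that of $\eps A_{t/\eps^2}$.

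Cut the window into $n_0=O(\rho^{-2}\log^2\delta)$ \emph{cells} of length $\eps^2$, and put $R=\rho^{-1/100}$. Outside an event in $\F_s$ of negligible probability the following hold, and we then call the past \emph{typical}.
\begin{enumerate}
\item[(a)] $|\hat u|\lesssim1$ and $|z|\lesssim\sqrt\delta$. Under $P^*$, for every $q$, we have $\|a_t-a_{t'}\|_q\lesssim|t-t'|^{1/2}+\eps$ at sampling times, and $\|\int_0^{3h}|U_{s+t}-\hat u|\,dt\|_q\lesssim\delta^{3/2}$.
\item[(b)] The $P^*$-probability that $a$ oscillates by more than $\eps R$ in some cell is negligible.
\item[(c)] For $0\le u\le n_0$, consider the increments in the first $u$ cells and those after time $(u+R)\eps^2$. Their joint law under $P^*$ is within $e^{-cR}$, in total variation, of the product of its first marginal and the stationary law.
\end{enumerate}
These follow from \eqref{e:mom} and Assumption~\ref{a:A} by Markov's inequality and a union bound. For (a), use a moment whose order tends to infinity slowly. For (c) in model (I), the expected distance is at most the $\beta$-mixing coefficient at lag $R$. In model (II) the bounds on $a$ hold from every starting point, by uniform ergodicity, and they also hold for the pair $(a_t,B_{s+t}-B_s)$.

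\begin{lemma}{(Expansion on a Window)}\label{l:win}
Let the past be typical. Let $\mathcal T$ be a set of sampling times in $[0,3h]$, and let $\varpi^2\delta|\mathcal T|\le\delta^{-c_0}$, where $c_0=10^{-4}$. Put $x=\varpi(a_t)_{t\in\mathcal T}$, $\Sigma=\varpi^2\sigma^2(\min(t,t'))_{t,t'\in\mathcal T}$ and $\vartheta=\rho^{1/4}$. Write $x$ as the sum of the contributions of the cells. Let $\bar x$ be this sum with the cells of oscillation above $\eps R$ removed, and form $\Pi=\sum_{d\le56}\Pi_d$ from the $P^*$-cumulants of $\bar x$. Then the $P^*$-density $p^\circ$ of $x+\xi$ with respect to $\gamma$ satisfies
\[
\|p^\circ-\Pi\|_1\le C\delta^2,\qquad \|\Pi-1\|_q\le C_q\vartheta .
\]
In model (II) the same holds for the pair $(a,B)$, with the limiting covariance given by \eqref{e:II}.
\end{lemma}
\begin{IEEEproof}
We apply Lemma~\ref{l:edge} to $\bar x$ with $M=56$, $D=\lfloor\sqrt R\rfloor$ and $K=\delta^{-2c_0}$. Then $\mathrm{tr}\,\Sigma\le K$, $\vartheta^{57}\le\delta^2$ and $D/K^2\ge\delta^{-c}$. By (a) and (b), the events $\|x\|^2>K$ and $x\ne\bar x$ have negligible probability. It remains to bound the cumulants, which we do by a standard counting argument (compare \cite{SS}).

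Each cell contributes to $\bar x$ a vector of norm at most $\rho R^2$. Expand $\mathrm{cum}_m(\bar x)$, for $m\le2D$, over $m$-tuples of cells. By the formula for cumulants in terms of moments, each term has norm at most $(m^2\rho R^2)^m$.

Call a tuple \emph{split} if two consecutive indices, in increasing order, differ by more than $R+1$. Its cumulant would vanish if the two sides were independent, so by (c) its bound improves by a factor $2me^{-cR}$. All split tuples together thus contribute at most $\exp(-cR+CD\log(1/\rho))$. This is negligible and is $o(\vartheta^{2D})$.

There are at most $n_0(3mR)^{m-1}$ other tuples. For $m\ge3$ they contribute at most
\[
n_0(24R^{9/2}\rho)^m\le\big(CR^{9/2}\rho^{1/3}\log^2\delta\big)^m\le\vartheta^m/2 .
\]

For fixed $m$, property (c) with $u=0$ also gives the following.
\begin{quote}
$(*)$ Up to $O(e^{-cR})$, the $m$th cumulants of $\bar x$ under $P^*$ and under the stationary law differ only through tuples lying in the first $2mR$ cells.
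\end{quote}
For $m=1,2$ those tuples contribute $O((\rho R^3)^m)=o(\vartheta^m)$. Under the stationary law, $\|x-\bar x\|$ is smaller than every power of $\rho$ in each $L^q$. Moreover $x$ is then centred, and \eqref{e:r} gives $\|\cov(x)-\Sigma\|\le C\varpi^2|\mathcal T|\eps^2=o(\vartheta^2)$. This verifies the hypothesis of Lemma~\ref{l:edge}. The bound on $\Pi-1$ follows by hypercontractivity. The argument is unchanged for the pair $(a,B)$.
\end{IEEEproof}

\begin{lemma}{(A Crude Coupling)}\label{l:coup}
For a typical past, $P^*$ can be coupled with Wiener measure so that $\|a_t-\sigma W_t\|_4\lesssim\delta^{1/2+c}$ at all sampling times in the window. In model (II) the same holds for $(a,B)$ and its Brownian limit.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{l:win} to $k=\lfloor\delta^{-c_0/3}\rfloor$ nearly equally spaced sampling times, with $\varpi=k/\sqrt\delta$. The two noisy vectors can be made equal except with probability $O(\delta^c)$. Extend this coupling to the paths by their conditional laws. When the vectors are equal, $|a_t-\sigma W_t|\le(|\xi_t|+|\xi'_t|)/\varpi$ on $\mathcal T$, where $\xi,\xi'$ are the two noises. When they are not, use (a) and H\"older's inequality. Between points of $\mathcal T$, both paths move by $\lesssim\sqrt{\delta/k}+\eps$ in $L^4$.
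\end{IEEEproof}

\section{The Conditional Law of a Block}\label{ap:block}

\subsection{Two Explicit Kernels}

Number the observations in a window by $j=1,\dots,3n$, and put
\[
\hat y_j=\frac{Y_j-\varphi(\hat u)}\eta,\qquad y_j=\hat y_j-\frac{gz}\eta,\qquad x_j=\frac{g\,a_{j\Delta t}}\eta .
\]
A prime on a vector denotes its first two blocks, and a double prime its third. Let $\E_G$ refer to the Gaussian model in which $a=\sigma W$ and $y=x+\xi$. Let $\gamma$ be the law of $y$ in that model.

With $c_k=\cosh((k+\frac12)\alpha)$ and $y_0=0$, define
\begin{equation}\label{e:inn}
I_j=\sum_{k=1}^j\frac{c_{k-1}}{\sqrt{c_jc_{j-1}}}\,(y_k-y_{k-1}),\qquad
\frac{c_{k-1}}{\sqrt{c_jc_{j-1}}}=e^{-\alpha(j-k+1/2)}+O(e^{-\alpha j}).
\end{equation}
Under $\gamma$ the increments of $y$ have a tridiagonal covariance, with diagonal $(2\cosh\alpha-1,2\cosh\alpha,\dots,2\cosh\alpha)$ and off-diagonal entries $-1$. Since $c_{k+1}+c_{k-1}=2c_k\cosh\alpha$ and $c_{-1}=c_0$, the $I_j$ are independent and standard under $\gamma$. Note that $e^{-c\alpha n}$ is negligible.

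The fast scales will enter through
\[
\Psi=\sum_{m=2}^{56}\frac1{m!}\sum_{\substack{\min j>n\\ 2n<\max j\le3n}}k_m(j)\,{:}I_{j_1}\cdots I_{j_m}{:}\;.
\]
Split a tuple at its largest gap, truncate the filter halfway across the gap, and use mixing together with $\alpha\le\tau$. This gives
\begin{equation}\label{e:decay}
|k_m(j)|\le N^Ce^{-c\alpha\,\mathrm{diam}(j)} .
\end{equation}
Tuples of diameter at least $n$ are therefore negligible in \eqref{e:lm}. Stationarity and Lemma~\ref{l:spec} then give
\begin{equation}\label{e:Psi}
\E_G\Psi^2=h\Big(\sum_{m=2}^{56}\lambda_m+o(1)\Big)=h\big(\lambda(\delta/g)+o(1)\big),\qquad \E_G\{\Psi\mid y'\}=0 .
\end{equation}

The drift and the curvature of $\varphi$ will enter through
\[
w_j(x)=w_j^0+\frac{\varphi''(\hat u)}{2\eta}\Big(z+\frac{\eta x_j}g\Big)^2,\qquad w^0_j=\frac{g\mu(\hat u)\,j\Delta t}\eta .
\]
Since $\sqrt n/\eta\lesssim\delta^{-1/2}$, a typical past has $\|w(x)\|\lesssim\sqrt\delta$ in every $L^q$. Put
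\[
S_j=\E_G\{w_j(x)\xi_j\mid y\},\qquad S=\sum_jS_j,\qquad \Theta=\sum_{j>n}\big(S_j-\E_G\{S_j\mid y'\}\big).
\]
Then $\|S\|_2\lesssim\sqrt\delta$. We have $z+\eta x_j/g=\eta(\hat y_j-\xi_j)/g$. Hence $S_j$ is a cubic polynomial in $\hat y_j$ and
\begin{equation}\label{e:smooth}
\E_G\{\xi_j\mid y\}=\sum_{l\ge j}\cov(\xi_j,I_l)\,I_l,\qquad\text{where }|\cov(\xi_j,I_l)|\le Ce^{-\alpha(l-j)} .
\end{equation}
Its coefficients do not involve $z$ and are at most $N^C$. For $j\le n$, the dependence of \eqref{e:smooth} on the third block is negligible. So $\Theta$ differs negligibly in $L^2(\gamma)$ from $S-\E_G\{S\mid y'\}$.

Let $[\,\cdot\,]$ denote clipping to an interval $[-\beta,\beta]$. By hypercontractivity we can fix a deterministic $\beta\lesssim\sqrt\delta$ so that, for typical pasts, clipping changes $\Psi$, $\Theta$ and $S$ negligibly in every $L^q(\gamma)$. Put
\[
\psi=[\Psi]-\E_G\{[\Psi]\mid y'\},\qquad \theta=[\Theta]-\E_G\{[\Theta]\mid y'\}.
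\]
For $t\in\{0,1\}$, let $\mathsf K^z_t$ be the probability kernel from $\hat y'$ to $\hat y''$ with density $1+\theta+t\psi$ relative to the Gaussian conditional law.

These kernels hardly depend on $z$. For fixed $\hat y$, changing $z$ alters only the first increment of $y$. By \eqref{e:inn}, it therefore alters $I_j$ negligibly for $j>n$. Only these $I_j$ occur in $\Psi$, in $\Theta$ and in the Gaussian conditional law. The polynomials have bounded degree and polynomially bounded coefficients, and clipping is Lipschitz. Hence
\begin{equation}\label{e:forget}
\|\mathsf K_t^z-\mathsf K_t^0\|_{\TV}\ \text{ is negligible for typical pasts and }\|\hat y'\|\le1/\delta .
\end{equation}
For the same reason, setting $z=0$ changes $\psi$ and $\theta$, as functions of $\hat y$, negligibly in $L^2(\gamma)$. The kernels $\mathsf K_t:=\mathsf K_t^0$ depend only on earlier observations.

\subsection{The Approximation}

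Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{proposition}{(One Block Given the Past)}\label{p:block}
In the multiscale model,
\[
\E\,H^2\big(\mathrm{Law}(\hat y''\mid\F_s,\hat y'),\,\mathsf K_1\big)\lesssim\delta^{1+c}.
\]
In the homogenized model the same holds with $\mathsf K_0$. In both models, for typical pasts, the law of $y$ given $\F_s$ is within $\delta^c$ of $\gamma$ in total variation.
\end{proposition}
\begin{IEEEproof}
The homogenized model is model (I) with Brownian forcing. For that forcing every $k_m$ vanishes, while $\Theta$ is unchanged. So it suffices to treat the multiscale model, with a fixed typical past.

Write $f\approx\tilde f$ if
\[
\int\min\big(|f-\tilde f|,\,|f-\tilde f|^2\big)\,d\gamma\lesssim\delta^{1+c}.
\]
This relation is transitive, and is preserved by sums and by bounded multipliers. It is also preserved by conditional expectations, because $\min(|u|,u^2)$ is comparable to a convex function.

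\emph{Step 1: the linear model.} Apply Lemma~\ref{l:win} to all $3n$ sampling times, with $\varpi=g/\eta$. Let $\tilde k_m$ be the excess cumulants of $I(\bar x+\xi)$ under $P^*$. Consider an entry with $m\le56$ and $\max j>2n$.

The first $2mR$ cells last for a time $o(\delta)$, so by \eqref{e:inn} they contribute negligibly to $I_{\max j}$. By $(*)$ we may therefore pass to the stationary law, and then replace $\bar x$ by $x$, with negligible error. If $\min j\le n$, the entry is now negligible, by the argument for \eqref{e:decay}. If $\min j>n$, \eqref{e:inn} lets us replace $I$ by $I^\circ$. The entry is then $k_m(j)$ up to a negligible error, where $k_1=0$.

Split each $\tilde k_m$ into its entries with $\max j\le2n$ and the rest, and expand $\Pi$. There are three kinds of term.
\begin{itemize}
\item Terms with no factor of the second kind form a function $\Pi'$ of $y'$, with $\|\Pi'-1\|_q\le C_q\vartheta$.
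\item Terms consisting of a single factor of the second kind sum to $\Psi$, up to a negligible error.
\item Every other term has a factor of norm $\lesssim\sqrt\delta$, by \eqref{e:Psi}, and another of norm at most $\vartheta$.
\end{itemize}
Therefore
\begin{equation}\label{e:step1}
\Pi\approx\Pi'+\Psi .
\end{equation}

\emph{Step 2: drift and curvature.} In model (I), Taylor's formula and (a) give $y=x+\xi+\tilde w$. Here $\tilde w$ is a function of the hidden path, and $\|\tilde w-w(x)\|\lesssim\delta$ in every $L^q$. Set $\tilde w=0$ on the negligible event $\|\tilde w\|>1$. The law of $y$ is then that of $x+\xi$ under $Z\,dP^*$, where
\[
Z=\exp\big(\langle\tilde w,\xi\rangle-\|\tilde w\|^2/2\big).
\]
In model (II) the same holds with $w-w^0$ in place of $w$, once $Z$ is multiplied by the Girsanov factor $\exp(\int F\,dB-\frac12\int F^2dt)$ for the window. We stop that factor when $\int F^2dt$ reaches one, again with negligible effect. Expanding the exponentials gives
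\begin{equation}\label{e:Z}
\|Z-1-\Xi\|_q\lesssim\delta,\qquad\|\Xi\|_q\lesssim\sqrt\delta,
\end{equation}
where
\[
\Xi=\begin{cases}\langle w(x),\xi\rangle&\text{in (I)},\\ \langle w(x),\xi\rangle+\big\{F(\hat u)(B_{s+3h}-B_s)-\langle w^0,\xi\rangle\big\}&\text{in (II)}.\end{cases}
\]
In the Gaussian limit the term in braces is uncorrelated with every $y_j$, by \eqref{e:II} and $\mu=\sigma^2F$. So $\E_G\{\Xi\mid y\}=S$ in both models.

For $|f|\le1$, the function $\bar f(x)=\E f(x+\xi)$ satisfies $|\bar f|\le1$, $\|\nabla\bar f\|\le1$ and $\|\nabla^2\bar f\|_{\rm op}\le2$. Moreover
\[
\E\{\langle w(x),\xi\rangle f(x+\xi)\mid x\}=\langle w(x),\nabla\bar f(x)\rangle .
\]
Under the coupling of Lemma~\ref{l:coup}, $x$ changes by $\lesssim\delta^c$ in $L^2$, while $w(x)$ and the increment of $B$ change by $\lesssim\delta^{1/2+c}$. Hence, uniformly in $f$,
\[
\big|\E^*\,\Xi f(x+\xi)-\E_G\,Sf(y)\big|\lesssim\delta^{1/2+c}.
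\]
Since $\|p^\circ-1\|_1\lesssim\delta^c$, the difference $\E^*\{\Xi\mid x+\xi\}-[S]$ has $L^1(P^*)$ norm $\lesssim\delta^{1/2+c}$. Its $L^4(P^*)$ norm is $\lesssim\sqrt\delta$. By interpolation its $L^2(P^*)$ norm is $\lesssim\delta^{1/2+c}$.

Let $p$ be the density of $y$ given $\F_s$, relative to $\gamma$. By \eqref{e:Z}, up to a negligible error in $L^1$,
\[
p=p^\circ\big(1+[S]+E\big),\qquad\int E^2p^\circ\,d\gamma\lesssim\delta^{1+c}.
\]
Lemma~\ref{l:win} gives $\int_{p^\circ>2}p^\circ d\gamma\le C\delta^2$. Using the square on $\{p^\circ\le2\}$ and the Cauchy--Schwarz inequality on its complement, we get $p^\circ E\approx0$. Also $p^\circ(1+[S])\approx\Pi(1+[S])\approx\Pi+S$. With \eqref{e:step1}, this yields
\begin{equation}\label{e:step2}
p\approx\Pi'+\E_G\{S\mid y'\}+\psi+\theta .
\end{equation}
In particular $\|p-1\|_1\lesssim\delta^c$, which is the last assertion of the proposition.

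\emph{Step 3: conditioning.} Let $p'=\E_G\{p\mid y'\}$ be the density of $y'$. By \eqref{e:step2}, $p'\approx\Pi'+\E_G\{S\mid y'\}$, and the right side is within $O(\delta^c)$ of one in every $L^q$. It follows that $(p'-1)(\psi+\theta)\approx0$ and $\gamma(p'<\frac12)\lesssim\delta^{1+c}$. Thus
\[
p\approx\tilde p:=p'(1+\theta+\psi).
\]
On $\{p'\ge\frac12\}$ we have $(\sqrt p-\sqrt{\tilde p})^2\le4\min(|p-\tilde p|,|p-\tilde p|^2)$. Elsewhere it is at most one plus that minimum. So $H^2(p,\tilde p)\lesssim\delta^{1+c}$.

The densities $p$ and $\tilde p$ have the same marginal for $y'$. Hence $H^2(p,\tilde p)$ is the expected squared Hellinger distance between the true conditional law and $\mathsf K_1^z$. Atypical pasts and the event $\|\hat y'\|>1/\delta$ have negligible probability, so \eqref{e:forget} completes the proof.
\end{IEEEproof}

\section{Proofs of Theorems \ref{t:main} and \ref{t:lecam}}\label{ap:main}

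By passing to subsequences we may suppose that $\lambda(\delta)$ is bounded or tends to infinity. We first treat the bounded case, in which the hypothesis of Theorem~\ref{t:main} implies $\eps=O(\delta^{2/3})$. We may suppose that each of the three terms of \eqref{e:lambda} converges. Then $\Lambda$ converges to a bounded functional $\Lambda_\infty$ of $W$. The distance increases with the number of observations, so by rounding up and down we may also suppose that $n$ divides $N$.

\subsection{Joining the Blocks}

For $t\in\{0,1\}$, let $\tilde Q_t$ be the law under which the first two blocks follow the Gaussian model and each later block is drawn from $\mathsf K_t$. The kernels depend only on past observations, and $H^2$ is convex. So Proposition~\ref{p:block} remains true when we condition on past observations alone. There are $O(1/\delta)$ blocks, and the last assertion of the proposition, with $b=3$, covers the first two. Hence the expected conditional squared Hellinger distances between $P_N$ and $\tilde Q_1$ have sum $o(1)$.

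This implies convergence in total variation \cite[Section V.4]{JS}, and we recall the argument. Fix $u\in(0,1)$. Let $P^u$ follow the kernels of $\tilde Q_1$ as long as the running sum of $H^2/2$, including the current term, is at most $u$. Afterwards let it follow the kernels of $P_N$. Divide $(dP^u/dP_N)^{1/2}$ by the product of the conditional affinities, which is at least $1-u$. The result has $P_N$-mean one. So the affinity of $P^u$ and $P_N$ is at least $1-u$, and $\|P^u-P_N\|_{\TV}\le\sqrt{2u}$. The switch has probability $o(1)$ under $P_N$, hence at most $\sqrt{2u}+o(1)$ under $P^u$. The laws $P^u$ and $\tilde Q_1$ agree when there is no switch, and $u$ is arbitrary.

The same reasoning applies to $Q_N$ and $\tilde Q_0$. Therefore
\begin{equation}\label{e:LR}
\|P_N-Q_N\|_{\TV}=\E_{Q_N}(1-\mathcal L)_++o(1),\qquad \mathcal L=\frac{d\tilde Q_1}{d\tilde Q_0}=\prod_{b\ge3}(1+D_b).
\end{equation}
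Here $D_b=\psi/(1+\theta)$ is computed on window $b$ with $z=0$. It is a function of the observations, is $\F_{s+3h}$-measurable, and satisfies $|D_b|\lesssim\sqrt\delta$.

\subsection{The Limit of the Likelihood Ratio}

We now work in the homogenized model. Put $\Delta W=W_{s+3h}-W_s$. The following estimates hold in $L^1$:
\begin{align}
\E\{D_b\mid\F_s,\hat y'\}&=O(\delta^{1+c}),\label{e:m1}\\
\E\{D_b^2\mid\F_s\}&=h\lambda(\delta/g)+o(h),\label{e:m2}\\
\E\{D_b\,\Delta W\mid\F_s\}&=O(\delta^{1+c}).\label{e:m3}
\end{align}
For \eqref{e:m1}, note that $D_b$ has mean zero under $\mathsf K_0$, and use Proposition~\ref{p:block} with the bound on $|D_b|$. For \eqref{e:m2}, use $\|p-1\|_1\lesssim\delta^c$ and \eqref{e:Psi}. For \eqref{e:m3}, the change of measure \eqref{e:Z} shows that the left side is $\E_G\{\Psi\,\Delta W\}$ up to an error $\lesssim\delta^{3/2}$. That expectation vanishes, because $\E_G\{\Delta W\mid y\}$ is linear in $y$ and $\Psi$ has no component in the first chaos.

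The variables $D_b^2-\E\{D_b^2\mid\F_s\}$ are $\lesssim\delta$, and are orthogonal at lags of three or more. So \eqref{e:m2} and the continuity of $U$ give $\sum D_b^2\to\Lambda_\infty$ in probability. With $\mathcal M=\sum D_b$, it follows that
\[
\log\mathcal L=\mathcal M-\Lambda_\infty/2+o_P(1).
\]

We identify the limit of $\mathcal M$ by McLeish's product method \cite{McL}. Multiply $D_b$ by the $\F_s$-measurable indicator of $\{\sum_{k\le b-3}D_k^2\le1+\sup\Lambda_\infty\}$. This changes nothing with probability tending to one, and it preserves \eqref{e:m1} and \eqref{e:m3}. For real $u$, the products $\mathcal E_b=\prod_{k\le b}(1+iuD_k)$ are now uniformly bounded. The final product is
\[
\mathcal E=\exp(iu\mathcal M+u^2\Lambda_\infty/2)+o_P(1).
\]
Let $G=\exp(i\int_0^{T+1}f\,dW)$ with $f$ deterministic and Lipschitz, and let $G_t=\E\{G\mid\F_t\}$. Then
\[
\E\,G(\mathcal E-1)=iu\sum_b\E\,G_s\mathcal E_{b-1}D_b+iu\sum_b\E\,(G_{s+3h}-G_s)\mathcal E_{b-1}D_b .
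\]
The first sum tends to zero by \eqref{e:m1}. In the second, replace $G_{s+3h}-G_s$ by $if(s)G_s\Delta W$, and $\mathcal E_{b-1}$ by the $\F_s$-measurable $\mathcal E_{b-3}$. The error is $\lesssim\delta^{3/2}$ per term, and what remains tends to zero by \eqref{e:m3}.

Thus $\E\,G\exp(iu\mathcal M+u^2\Lambda_\infty/2)\to\E\,G$. By density this holds for every integrable functional $G$ of $W$ on $[0,T+1]$. Taking $G=\exp(iu'\Lambda_\infty-u^2\Lambda_\infty/2)$ shows that $(\mathcal M,\Lambda_\infty)$ converges in law to $(\sqrt{\Lambda_\infty}\,\mathcal N,\Lambda_\infty)$, with $\mathcal N$ an independent standard Gaussian variable. For $v\ge0$,
\[
\E\big(1-e^{\sqrt v\mathcal N-v/2}\big)_+=2\Phi(\sqrt v/2)-1 .
\]
Together with \eqref{e:LR}, this proves \eqref{e:main} when $\lambda(\delta)$ is bounded.

\subsection{The Unbounded Case}

Suppose that $\lambda(\delta)\to\infty$, and fix $v>0$. For large $N$ choose $\delta'>\delta$ with $\lambda(\delta')=v$. Since $\eps\to0$, also $\delta'\to0$. With $\bar\eta=\sup_N\eta$, put
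\[
k=\max\big(1,\lfloor\delta'^2/(\bar\eta^2\Delta t)\rfloor\big),\qquad \eta'=\delta'/\sqrt{k\Delta t}\in[\eta,\sqrt2\,\bar\eta].
\]
Keep every $k$th observation, and add independent Gaussian noise to raise the noise level to $\eta'$. This cannot increase the distance. The new design satisfies Assumption~\ref{a:N}, with $\delta'$ in place of $\delta$. The bounded case therefore gives $\liminf\|P_N-Q_N\|_{\TV}\ge2\Phi(c\sqrt v)-1$, with $c$ independent of $v$. Letting $v\to\infty$ shows that both sides of \eqref{e:main} tend to one. This completes the proof of Theorem~\ref{t:main}.

\subsection{Uniformity}

Take any sequence of models from a uniform family. Under each hypothesis of Theorem~\ref{t:lecam}, the uniform bounds of Appendix~\ref{ap:spec} give $\sum_{m=2}^{56}\lambda_m\to0$. The estimates of Appendices~\ref{ap:edge} and~\ref{ap:block} are uniform, so \eqref{e:LR} and \eqref{e:m1} hold along the sequence. The right side of \eqref{e:m2} becomes $o(h)$, so $\sum_b\E D_b^2\to0$.

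The $\sigma$-fields generated by $(\F_s,\hat y')$ increase with $b$, and $D_b$ is measurable with respect to the next one. By \eqref{e:m1}, $\mathcal M$ is therefore a martingale of vanishing variance plus $o_P(1)$. Hence $\mathcal L\to1$ in probability, and \eqref{e:LR} proves Theorem~\ref{t:lecam}.

\end{document}
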